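# The Linear Programming Minimum-Variance Portfolio Buys the Highest Betas in High-Dimensional One-Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear programming optimal (LPO) portfolio of Pun and Wong (2019) is designed to discard unfavorable stocks. This paper asks which stocks it keeps. We consider $p$ stocks, $n$ observations with $\log p=o(n)$, and a Gaussian one-factor market whose betas are positive, bounded and well represented near both ends of their range. For every tuning parameter fixed above an explicit threshold, the LPO minimum-variance portfolio concentrates on the *highest* betas and is asymptotically riskier than the equally weighted portfolio. For a parameter fixed below the threshold, the program is infeasible when $p\gg n$. The same concentration occurs at any tuning parameter that yields a sufficiently sparse portfolio. If the residual variances are equal and $\log p\gg\sqrt{n\log n}$, it occurs at every feasible tuning parameter, so cross-validation cannot help. An example shows that the exponent $1/2$ is sharp. For fixed tuning above the threshold, we extend the selection result to several factors and general expected returns, and we show that in the one-factor problem the dual solution concentrates on the *lowest* betas.

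*Keywords:* Investment analysis; High-dimensional portfolio selection; $\ell_1$ minimization; Dantzig selector; Factor model

## 1. Introduction

An optimized portfolio must be regularized when the number of stocks exceeds the number of observations. Regularization by the $\ell_1$ norm is popular because it also selects stocks. Jagannathan and Ma (2003) ban short sales, and Fan et al. (2012) bound the gross exposure. The selection made by a short-sale ban is well understood. In a one-factor market, the resulting minimum-variance portfolio holds low-beta stocks; see Clarke et al. (2011) and Kercheval and Sowunmi (2026).

Pun and Wong (2019) instead minimize the $\ell_1$ norm subject to approximate first-order conditions, in the manner of the Dantzig selector of Candès and Tao (2007) and Cai and Liu (2011). They prove oracle properties when the optimal portfolio is approximately sparse, and Chen et al. (2016) treat a closely related estimator for dependent data. Pun and Wong also use the method as a stock filter, and their empirical study applies its minimum-variance version to equities. A market factor makes the minimum-variance portfolio dense, so these theories do not cover that application.

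One might expect the two approaches to select similar stocks. The Dantzig selector and the LASSO have comparable errors under sparsity (Bickel et al. (2009)) and sometimes coincide (James et al. (2009)). The closest earlier warnings are two discussions of the Dantzig selector. Efron et al. (2007) observe in a dataset that the variables it selects differ from those whose constraints bind. Meinshausen et al. (2007) give a three-variable example in which it can drop both relevant variables, and report simulations in which it does worse than the LASSO under high correlation. To our knowledge, no earlier work determines its selection in a large factor market.

We show that the two approaches can select opposite ends of the market. Let the betas of a Gaussian one-factor market lie in $[b_-,b_+]\subset(0,\infty)$, with many stocks near each end, and let $\log p=o(n)$. Write $\lambda$ for the tuning parameter and set

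$$\lambda_c=\frac{b_+-b_-}{b_++b_-}.$$

The LPO minimum-variance portfolio concentrates on betas near $b_+$ in each of three situations:

1. $\lambda\in(\lambda_c,1)$ is fixed. When $p\gg n$, a fixed $\lambda<\lambda_c$ is infeasible.
2. $\lambda$ is arbitrary, and the number of stocks held is $o(\sqrt{n/\log p})$ and smaller in order than a power of $p$ determined by the betas.
3. $\lambda$ is any feasible value, the residual variances are equal, and $\log p\gg\sqrt{n\log n}$.

The last two results cover all data-driven choices of $\lambda$. We also exhibit a market in which the third fails when $p\ge n^2$ and $\log p\ll\sqrt{n/\log n}$. The first effect is present even with a known covariance matrix, so it is a property of the linear program.

Section 2 sets out the model, and Section 3 states the selection results. Section 4 shows that the dual program selects the low-beta stocks. Section 5 discusses published evidence and limitations, and Section 6 concludes. Appendix A compares norm-constrained portfolios, and Appendix B contains the proofs.

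## 2. The One-Factor Model and the LPO Portfolio

We observe $n+1$ independent normal return vectors with covariance matrix

$$\Sigma=bb'+D,\qquad D=\operatorname{diag}(d_1,\dots,d_p).$$

The loading $b_i$ is the beta of stock $i$. Let $\hat\Sigma$ be the sample covariance matrix, with $n$ degrees of freedom. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, and $|\cdot|_0$ for the number of nonzero entries. The following conditions are in force except in Section 3.3.

**(F1)** $n,p\to\infty$ and $\log p=o(n)$. For fixed $0<b_-<b_+$ and $0<d_-\le d_+$, all $b_i\in[b_-,b_+]$ and all $d_i\in[d_-,d_+]$.

**(F2)** There are constants $c_0,\kappa>0$ such that, for every $t\in(0,1]$, each of $[b_-,b_-+t]$ and $[b_+-t,b_+]$ contains at least $\lfloor c_0pt^\kappa\rfloor$ of the betas.

Condition (F2) says that the extreme betas are not isolated outliers. Equally spaced betas satisfy it with $\kappa=1$. Finitely many groups of comparable sizes satisfy it for every $\kappa$.

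Given an estimate $\hat\beta$ of the excess return vector $\beta$, the LPO estimator is

$$\tilde\eta\in\arg\min\{|\eta|_1:\ |\hat\Sigma\eta-\hat\beta|_\infty\le\lambda\}.\tag{1}$$

The single-period and multiperiod LPO strategies hold a multiple of $\tilde\eta$ at every date, so they select the same stocks. The minimum-variance version is

$$\tilde\eta\in\arg\min\{|\eta|_1:\ |\hat\Sigma\eta-\mathbf 1|_\infty\le\lambda\},\qquad \tilde w=\tilde\eta/\mathbf 1'\tilde\eta,\qquad 0\le\lambda<1.\tag{2}$$

We measure the distance of $\eta\ne0$ from a long position in the highest betas by

$$\delta(\eta)=1-\frac{b'\eta}{b_+|\eta|_1}=\sum_i\frac{|\eta_i|}{|\eta|_1}\Big(1-\operatorname{sign}(\eta_i)\frac{b_i}{b_+}\Big).$$

Every term of the sum is nonnegative. Hence at most a fraction $\delta/\epsilon$ of the gross exposure is short or is invested in betas below $(1-\epsilon)b_+$. If $\delta(\tilde\eta)<1/2$, then $0<\mathbf 1'\tilde\eta\le|\tilde\eta|_1$, and

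$$\tilde w'\Sigma\tilde w\ge(b'\tilde w)^2\ge(1-\delta(\tilde\eta))^2b_+^2.\tag{3}$$

The equally weighted (EW) portfolio has variance $\bar b^2+o(1)$, where the average beta $\bar b$ is bounded away from $b_+$ by (F2). Thus $\delta(\tilde\eta)\to0$ means that LPO takes the largest systematic risk available to a long-only investor and is riskier than EW.

## 3. Pitfalls of $\ell_1$ minimization in factor markets

The constraint in (2) requires every stock to have covariance at least $1-\lambda$ with the portfolio. The objective looks for the cheapest way to produce this covariance, and high-beta stocks produce the most per dollar.

For example, let $b=(1,3)'$, $d_1=d_2=1$ and $\hat\Sigma=\Sigma$. The first constraint gives $2\eta_1+3\eta_2\ge1-\lambda$. For $\lambda\ge7/13$, the unique solution is therefore $(0,(1-\lambda)/3)'$. LPO holds only the stock with variance 10, whereas the no-short-sale portfolio holds only the stock with variance 2.

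### 3.1. Fixed tuning

**Theorem 3.1.** Suppose that (F1) and (F2) hold.

1. Fix $\lambda_0\in(\lambda_c,1)$. With probability tending to one, (2) is feasible for all $\lambda\in[\lambda_0,1)$. Moreover, $\sup\delta(\tilde\eta)\xrightarrow{\mathbb P}0$, where the supremum is over these $\lambda$ and all solutions.
2. If $p/n\to\infty$ and $\lambda<\lambda_c$ is fixed, then (2) is infeasible with probability tending to one.

The proof of the first assertion also applies to $\hat\Sigma=\Sigma$, so a better covariance estimate does not remove the effect. When $p\gg n$, a useful tuning parameter can only lie in a shrinking window around $\lambda_c$.

### 3.2. Data-driven tuning

Cross-validation might find such a window. The next two theorems hold simultaneously over $\lambda$, and so apply to every tuning rule.

**Theorem 3.2.** Suppose that (F1) and (F2) hold, and let $k$ be a sequence of positive integers with

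$$k=o\big(\min\{\sqrt{n/\log p},\ p^{1/(1+\kappa)}\}\big).$$

Then $\sup\delta(\tilde\eta)\xrightarrow{\mathbb P}0$, where the supremum is over all $\lambda\in[0,1)$ and all solutions of (2) with $|\tilde\eta|_0\le k$. An empty supremum is zero.

An investor who tunes LPO to hold a few stocks thus obtains the highest betas. This result does not require $p>n$.

**Theorem 3.3.** Suppose that (F1) and (F2) hold, $d_1=\dots=d_p=d$ is fixed, and $\log p/\sqrt{n\log n}\to\infty$. With probability tending to one, (2) is feasible for some $\lambda<1$. Over all feasible $\lambda$ and all solutions,

$$\sup\delta(\tilde\eta)=O_P\Big(\frac{\sqrt{n\log n}}{\log p}+\sqrt{\frac{\log p}{n}}\Big)=o_P(1).$$

In this regime, even an oracle that knows $\Sigma$ cannot choose $\lambda$ so that LPO matches the variance of EW. The growth condition is necessary up to a logarithmic factor.

**Theorem 3.4.** Suppose that two thirds of the stocks have beta 1, one third have beta 2, all $d_i=1$, $p\ge n^2$, and $n\to\infty$.

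1. If $\log p=o(\sqrt{n/\log n})$, there is a random $\lambda$, feasible with probability tending to one, at which $\delta(\tilde\eta)\xrightarrow{\mathbb P}1$ uniformly over solutions.
2. If $\log p=o(n^{1/3})$, this $\lambda$ can be chosen so that $\tilde w'\Sigma\tilde w\xrightarrow{\mathbb P}0$ uniformly over solutions.

In this market, the property that every feasible tuning selects the highest betas therefore has its transition at $\log p=n^{1/2+o(1)}$.

### 3.3. Several factors and general expected returns

The effect is not confined to the minimum-variance problem. Let $\Sigma=BB'+D$, where $B$ has rows $b_i\in\mathbb R^K$ and $K$ is fixed. We keep normal returns, bounded $d_i$ and $\log p=o(n)$, and assume the following.

**(G)** The pairs $(b_i,\beta_i)$ lie in a fixed compact set $\mathcal C\subset\mathbb R^K\times\mathbb R$. Every ball centered in $\mathcal C$ contains a number of pairs that tends to infinity. The set $\mathcal B=\operatorname{conv}\{\pm x:(x,z)\in\mathcal C\}$ has nonempty interior, and $|\hat\beta-\beta|_\infty\xrightarrow{\mathbb P}0$.

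Let $\|\cdot\|$ be the norm with unit ball $\mathcal B$. Define the worst pricing error $\rho$ and a value function $V$ by

$$\rho(f)=\max_{(x,z)\in\mathcal C}|z-x'f|,\qquad V(\lambda)=\min\{\|f\|:\rho(f)\le\lambda\}.$$

**Theorem 3.5.** Under (G), fix $\lambda\in(\min\rho,\rho(0))$. Then (1) is feasible with probability tending to one. Uniformly over solutions, both $|\tilde\eta|_1$ and $\|B'\tilde\eta\|$ converge in probability to $V(\lambda)>0$. For every $\epsilon>0$, the fraction of gross exposure in stocks with $\|b_i\|\le1-\epsilon$ tends to zero in probability.

Thus LPO holds stocks with extreme loadings, whatever the expected returns of the others. For instance, take one factor, equally spaced betas, and $\beta_i=(b_+-b_i)/(b_+-b_-)$. The theorem covers all $\lambda\in(b_+/(b_-+b_+),1)$. LPO then holds the stocks whose premium vanishes, and its single-period Sharpe ratio tends to zero, although every lower beta earns a positive premium.

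## 4. A dual linear programming approach

We return to the one-factor problem. The dual of (2) is

$$\max\{\mathbf 1'y-\lambda|y|_1:\ |\hat\Sigma y|_\infty\le1\}.\tag{4}$$

The simplex method computes its solution along with $\tilde\eta$. Replacing the penalty by a bound on gross exposure gives another linear program,

$$\hat w_c\in\arg\min\{|\hat\Sigma w|_\infty:\ \mathbf 1'w=1,\ |w|_1\le c\}.\tag{5}$$

**Theorem 4.1.** Suppose that (F1) and (F2) hold.

1. Fix $\lambda\in(\lambda_c,1)$. Uniformly over solutions $y$ of (4), the portfolio $w=y/\mathbf 1'y$ satisfies $|w|_1\xrightarrow{\mathbb P}1$, $b'w\xrightarrow{\mathbb P}b_-$ and $w'\Sigma w\le b_-b_++o_P(1)$.
2. For fixed $c\ge1/\lambda_c$, we have $\hat w_c'\Sigma\hat w_c\xrightarrow{\mathbb P}0$.

The dual solution sits on the stocks whose constraints bind, which are the low-risk stocks. The primal solution sits mainly on the stocks that satisfy those constraints most cheaply. The mismatch that Efron et al. (2007) saw in a few variables here affects almost the whole portfolio. The second assertion adapts the risk bound of Fan et al. (2012) to a linear objective.

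## 5. Empirical evidence

### 5.1. Published results and interpretations

We report no new experiments. The following out-of-sample variances, in units of $10^{-5}$, come from Tables 2 and D.5 of Pun and Wong (2019), who use 252 training days.

| Dataset | $p$ | EW | LPO | Shrinkage |
|---|---|---|---|---|
| S&P 500 | 486 | 5.576 | 2.957 | 2.603 |
| Russell 2000 | 1420 | 10.821 | 31.083 | 1.678 |

In the larger universe, the LPO minimum-variance portfolio has almost three times the variance of EW. Those authors attribute this to estimation error and inactive stocks. Our results suggest another explanation: by (3), holding betas 1.7 times the average would produce roughly this ratio. The explanation can be tested by computing the betas of the selected stocks.

### 5.2. Limitations and future research

Our theorems are asymptotic and assume normal returns. They concern portfolio weights, so they do not describe strategies that reweight the support of $\tilde\eta$. Theorem 3.4 proves that a good $\lambda$ exists but gives no rule for finding it. For $n^{1/3}\lesssim\log p\lesssim\sqrt{n\log n}$, we have not determined whether some $\lambda$ gives a vanishing variance.

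## 6. Conclusions

Under (F1) and (F2), minimizing the $\ell_1$ norm subject to approximate first-order conditions rewards factor exposure. The LPO minimum-variance portfolio concentrates on the highest betas when its tuning parameter is fixed above $\lambda_c$ or when it is sufficiently sparse. With equal residual variances and $\log p\gg\sqrt{n\log n}$, it does so for every feasible tuning. An investor who wants a linear program for low risk can use the dual formulation instead.

## Appendix A. Comparison with norm-constrained portfolios

Let $a_n=|\hat\Sigma-\Sigma|_\infty$. Fan et al. (2012) use the bound $|w'(\hat\Sigma-\Sigma)w|\le a_n|w|_1^2$. Comparison with the portfolio $v_-$ of Lemma B.1 below shows that the no-short-sale portfolio has variance at most $b_-^2+o_P(1)$. Comparison with $w^\circ$ in the proof of Theorem 4.1 shows that a fixed gross-exposure bound $c\ge1/\lambda_c$ gives variance $o_P(1)$. Both statements hold in the regime of Theorem 3.3, where LPO has variance at least $b_+^2-o_P(1)$ for every feasible $\lambda$.

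There is no conflict with the oracle theorem of Pun and Wong (2019). By (F2), a factor-neutral combination of two equally weighted groups has variance $O(1/p)$. Hence $|\Sigma^{-1}\mathbf 1|_1\ge\mathbf 1'\Sigma^{-1}\mathbf 1\ge c'p$ for some $c'>0$, and their sparsity condition (10) fails when $p\ge n$. The two-stock example of Section 3 also does not contradict the known identity of the Dantzig selector and the LASSO for two variables, which assumes standardized variables.

## Appendix B. Proofs of the theorems

We may write $\hat\Sigma=X'X/n$, where $X$ has columns $X_i=b_iF+\sqrt{d_i}Z_i$ and $F,Z_1,\dots,Z_p$ are independent $N(0,I_n)$ vectors. Bernstein's inequality and a union bound give $a_n=O_P(\sqrt{\log p/n})$. We write $\bar\Phi$ for the standard normal upper tail and $C$ for constants. We use the following result (Davidson and Szarek (2001), Theorem II.13).

**(S)** The singular values of an $N\times m$ standard Gaussian matrix with $N\ge m$ lie within $\sqrt m+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$.

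Dividing $\eta$ by $1-\lambda$ changes neither $\delta$ nor $\tilde w$. With $R=(1+\lambda)/(1-\lambda)$, it turns (2) into

$$A(R)=\min\{|\eta|_1:\ 1\le(\hat\Sigma\eta)_i\le R\text{ for all }i\}.\tag{B.1}$$

The function $A$ is nonincreasing. The feasible values of $R$, if any, form a closed half-line $[R_{\min},\infty)$. The threshold $\lambda_c$ corresponds to $R_c=b_+/b_-$. Put $A_0=1/(b_-b_+)$.

**Lemma B.1.** There are long-only portfolios $v_\pm$ with $\mathbf 1'v_\pm=1$ and

$$|\hat\Sigma v_\pm-b_\pm b|_\infty\le e_n:=a_n+O(p^{-1/2}+p^{-1/(2\kappa)}).$$

Every $\eta$ feasible in (B.1) satisfies

$$b_-\,b'\eta\ge1-e_n|\eta|_1,\qquad b_+\,b'\eta\le R+e_n|\eta|_1.\tag{B.2}$$

If $R$ is feasible, every solution at any $R'\ge R$ satisfies

$$\delta(\tilde\eta)\le1-A_0/A(R)+A_0e_n.\tag{B.3}$$

*Proof.* Let $t=p^{-1/(2\kappa)}$, and let $v_\pm$ weight equally the stocks with betas within $t$ of $b_\pm$. Each group has at least $\lfloor c_0\sqrt p\rfloor$ members. The first claim follows from $\Sigma v_\pm=(b'v_\pm)b+Dv_\pm$. The inequalities $v_-'\hat\Sigma\eta\ge1$ and $v_+'\hat\Sigma\eta\le R$ give (B.2). Dividing the first inequality of (B.2) by $b_-b_+|\tilde\eta|_1$ and using $|\tilde\eta|_1\le A(R)$ gives (B.3). $\square$

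*Proof of Theorem 3.1.* 1. Fix $R>R_c$, and let $\eta=v_+/(b_-b_+-e_n)$. With probability tending to one, the entries of $\hat\Sigma\eta$ lie between 1 and $(b_+^2+e_n)/(b_-b_+-e_n)<R$. Thus $A(R)\le A_0+o_P(1)$, and (B.3) applies.

2. Fix $R<R_c$ and suppose that $\eta$ is feasible. Put $u=X\eta/n$, $\phi=F'u$ and $Z=(Z_1,\dots,Z_p)$. Then

$$\hat\Sigma\eta=\phi b+D^{1/2}Z'u\in[1,R]^p.$$

Let $\Pi$ be the projection onto the orthogonal complement of $D^{-1/2}b$. It follows that $|\Pi Z'u|\le R\sqrt{p/d_-}$. Since $p/n\to\infty$, (S) shows that $|\Pi Z'u|\ge\sqrt p\,|u|/2$ for all $u$ with probability tending to one. Hence $|u|\le C$.

Fix a small $t$, and average the constraints over each group of stocks with betas within $t$ of $b_\pm$. Each group has size of order $p$, so the average of its vectors $\sqrt{d_i}Z_i$ has norm $O_P(\sqrt{n/p})=o_P(1)$. Therefore $\phi>0$ and

$$1-o_P(1)\le(b_-+t)\phi,\qquad(b_+-t)\phi\le R+o_P(1).$$

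For small $t$, this contradicts $R<b_+/b_-$. $\square$

*Proof of Theorem 3.2.* All bounds below are uniform over $R$ and over solutions $\tilde\eta$ whose support $S$ has at most $k$ elements. Write $A=|\tilde\eta|_1$ and $f=b'\tilde\eta$.

*Step 1: at most $3k$ constraints bind.* Fix $S$, and condition on $F$ and $(X_j)_{j\in S}$. The span $U$ of these $X_j$ almost surely has dimension $|S|$. The projections of the other $X_i$ onto $U$ are independent and have densities. Almost surely, no $|S|+1$ of them lie in an affine hyperplane of $U$, and this holds for all $S$ at once.

Now $(\hat\Sigma\tilde\eta)_i=X_i'u$ with $0\ne u=X\tilde\eta/n\in U$. Outside $S$, each of the values 1 and $R$ is therefore taken at most $k$ times.

*Step 2: the dual solution.* By linear programming duality, there is a vector $y$ such that:

- $|\hat\Sigma y|_\infty\le1$, and $(\hat\Sigma y)_j=\operatorname{sign}(\tilde\eta_j)$ for $j\in S$;
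- $(\hat\Sigma\tilde\eta)_i=1$ if $y_i>0$, and $(\hat\Sigma\tilde\eta)_i=R$ if $y_i<0$.

By Step 1, $|y|_0\le3k$. With $g=b'y$,

$$|(\hat\Sigma y)_i-b_ig-d_iy_i|\le a_n|y|_1.\tag{B.4}$$

Let $t=((3k+1)/(c_0p))^{1/\kappa}$. Our assumption on $k$ gives $k(t+a_n)=o_P(1)$. By (F2), at least $3k+1$ betas lie within $t$ of each endpoint. Applying (B.4) to a stock near $b_+$ with $y_i=0$ gives

$$(b_+-t)|g|\le1+a_n|y|_1.$$

Substituting this back into (B.4) yields $|y|_1\le Ck(1+a_n|y|_1)$. With probability tending to one, $|y|_1\le2Ck$. Hence $a_n|y|_1=o_P(1)$ and $b_+|g|\le1+o_P(1)$.

*Step 3: holdings with $\tilde\eta_jy_j\le0$.* For such $j\in S$, (B.4) gives $\operatorname{sign}(\tilde\eta_j)\,b_jg\ge1-o_P(1)$. All these holdings therefore have the sign of $g$, and their betas are at least $b_+-o_P(1)$.

*Step 4: holdings with $\tilde\eta_jy_j>0$.* Choose stocks $i_\pm\notin S$ with betas within $t$ of $b_\pm$. Their constraints give

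$$b_{i_-}f\ge1-a_nA,\qquad b_{i_+}f\le R+a_nA.$$

In particular, $-a_nA/b_-\le f\le b_+A$. If $\tilde\eta_j>0$, the lower constraint of $j$ binds, so

$$d_j|\tilde\eta_j|\le1-b_jf+a_nA\le(b_{i_-}-b_j)f+2a_nA.$$

If $\tilde\eta_j<0$, the upper constraint binds, so

$$d_j|\tilde\eta_j|\le b_jf-R+a_nA\le(b_j-b_{i_+})f+2a_nA.$$

Both differences of betas lie in $[-b_+,t]$. Thus $|\tilde\eta_j|\le C(t+a_n)A$, and these holdings have total gross exposure $o_P(1)A$.

Steps 3 and 4 give $f/A=\operatorname{sign}(g)\,b_++o_P(1)$. Since $f/A\ge-a_n/b_-$, the sign is positive. $\square$

The next lemma is an inradius bound for Gaussian polytopes of the type due to Gluskin (1989). We need its leading constant, so we include the proof.

**Lemma B.2.** Suppose that $\log n\ll\log p\ll n$, and let $\mathcal I$ be a nonrandom set of at least $pn^{-\gamma}$ indices, with $\gamma$ fixed. With probability tending to one,

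$$\max_{i\in\mathcal I}Z_i'u\ge L_-|u|\ \text{ for all }u\in\mathbb R^n,\qquad L_-^2=2\log p-2(\gamma+4)\log n.$$

*Proof.* Let $\ell^2=2\log p-2(\gamma+3)\log n$. For large $n$, we have $\ell\le\sqrt n$ and $\bar\Phi(\ell)\ge e^{-\ell^2/2}/(3\ell)$. For a fixed unit vector $u$,

$$\mathbb P\Big(\max_{i\in\mathcal I}Z_i'u<\ell\Big)\le e^{-|\mathcal I|\bar\Phi(\ell)}\le e^{-n^{5/2}/3}.$$

Take a union bound over an $n^{-2}$-net of the sphere with at most $(3n^2)^n$ points. Also, $\max_i|Z_i|\le2\sqrt n$ with probability at least $1-pe^{-n/2}$. The maximum is then at least $\ell-2n^{-3/2}\ge L_-$ on the whole sphere. $\square$

*Proof of Theorem 3.3.* By rescaling the returns, assume $d=1$. Let $t=1/n$, and let $\mathcal I$ and $\mathcal J$ contain the stocks with betas within $t$ of $b_-$ and $b_+$, respectively. Lemma B.2 applies to both sets with $\gamma=\kappa+1$. With probability tending to one, we also have $n/2\le|F|^2\le2n$ and

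$$\max_i|Z_i'F|\le L_+|F|,\qquad L_+^2=2\log p+2\log n.$$

We work on these events. Note that $L_+/L_-=1+O(\log n/\log p)$, and put $x_0=L_+/|F|=O(\sqrt{\log p/n})$.

*Step 1: representing a return series.* Given $u$, change its sign if necessary so that $F'u\ge0$. Lemma B.2 then gives $\max_i|X_i'u|\ge L_-|u|$. By separation, $\operatorname{conv}\{\pm X_i\}$ contains the ball of radius $L_-$. Hence

$$\text{every }z\in\mathbb R^n\text{ equals }X\zeta\text{ for some }\zeta\text{ with }|\zeta|_1\le|z|/L_-.\tag{B.5}$$

In particular, $R$ is feasible if and only if some $u\in\mathbb R^n$ satisfies $1\le X_i'u\le R$ for all $i$. Taking $u$ proportional to $F$ shows that

$$R_{\min}\le R_0:=(b_++x_0)/(b_--x_0).$$

*Step 2: feasibility forces alignment with the factor.* Let $u$ satisfy the constraints at $R_{\min}$, and put $\phi=F'u$. Apply Lemma B.2 to $-u$ on $\mathcal I$ and to $u$ on $\mathcal J$. This gives $\phi>0$ and

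$$1\le(b_-+t)\phi-L_-|u|,\qquad(b_+-t)\phi+L_-|u|\le R_0.$$

With $x=L_-|u|/\phi-t$, it follows that $x<b_-$ and $(b_++x)/(b_--x)\le R_0$. The left side increases in $x$, so $x\le x_0$. Therefore

$$\frac{|u||F|}{\phi}\le\frac{L_++t|F|}{L_-}=1+O\Big(\frac{\log n}{\log p}\Big),\qquad\phi\le\frac{R_0}{b_+-t}=\frac1{b_-}+O(x_0).$$

Write $u=\phi F/|F|^2+u_\perp$. By Pythagoras' theorem, $|u_\perp|^2=O(\log n/(n\log p))$.

*Step 3: a cheap feasible portfolio.* Let $v$ weight $\mathcal J$ equally. Then $Xv=(b'v)F+\bar Z$, where $b'v\ge b_+-t$ and $|\bar Z|=O_P(\sqrt{n/|\mathcal J|})=o_P(1)$. Since $|F|^2/n=1+O_P(n^{-1/2})$,

$$\alpha:=\frac{n\phi}{|F|^2\,b'v}\le A_0+O_P(x_0).$$

The remainder $z=nu-\alpha Xv=nu_\perp-\alpha\bar Z$ has norm $O_P(\sqrt{n\log n/\log p})$. Choose $\zeta$ by (B.5). Then $X(\alpha v+\zeta)/n=u$, so $\alpha v+\zeta$ is feasible at $R_{\min}$, and

$$A(R_{\min})\le A_0+O_P\Big(\sqrt{\frac{\log p}{n}}+\frac{\sqrt{n\log n}}{\log p}\Big).$$

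Here $e_n=O_P(\sqrt{\log p/n})$, so (B.3) completes the proof. $\square$

*Proof of Theorem 3.4.* Rotate $\mathbb R^n$ so that $F$ lies on the first axis. Then

$$\hat\Sigma=hh'+W,\qquad h_i=qb_i+\xi_i/\sqrt n,\qquad W=G'G/n,$$

where $q=|F|/\sqrt n$. The vector $\xi$ and the $(n-1)\times p$ matrix $G$ have standard normal entries, and $q,\xi,G$ are independent. Note that $|h-b|_\infty=o_P(1)$.

Let $m\to\infty$ with $m=o(n/\log n)$, to be chosen below. Define $\tau$ by $p\bar\Phi(\tau)=3m$, so that $\tau\asymp\sqrt{\log p}$. Put

$$\omega=\frac1{\tau\sqrt n},\qquad h_-=q-\frac{\tau}{\sqrt n},\qquad h_+=2q+\frac\tau{\sqrt n}.$$

Define $x_i$ by $h_i=h_--\omega x_i$ for low-beta stocks and $h_i=h_++\omega x_i$ for high-beta stocks. The $x_i$ are independent, with $\mathbb P(x_i>x)=\bar\Phi(\tau+x/\tau)$.

The normal hazard rate is increasing and lies between $s$ and $s+1/s$ at $s>0$. Thus, given $x_i>0$, the variable $x_i$ is dominated by, and converges in law to, a standard exponential variable. For $x>0$, the expected number of indices with $x_i>-x$ is at most $3me^{2x}$.

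Let $\mathcal I$ and $\mathcal J$ be the low-beta and high-beta stocks with $x_i>0$, and let $E=\{i:x_i>-1\}$. Markov's and Chebyshev's inequalities give $|E|=O_P(m)$ and, up to factors $1+o_P(1)$,

$$|\mathcal I|\sim\sum_{\mathcal I}x_i\sim2m,\qquad|\mathcal J|\sim\sum_{\mathcal J}x_i\sim m,\qquad\sum_{\mathcal I\cup\mathcal J}x_i^2\sim6m.$$

*Step 1: a feasible portfolio.* Let $z_i=x_i$ on $\mathcal I$, $z_i=-x_i$ on $\mathcal J$, and $z_i=0$ elsewhere. By (S), $W_{EE}$ converges in probability to the identity in operator norm. Let $\zeta$ be supported on $E$ and solve $W_{EE}\zeta_E=\omega z_E$. Then $|\zeta-\omega z|_1\le\sqrt{|E|}\,|\zeta-\omega z|=o_P(\omega m)$. Consequently,

$$|\zeta|_1=(3+o_P(1))\omega m,\qquad h'\zeta=o_P(\omega m).$$

Given $q,\xi$ and $G_E$, each $(W\zeta)_i$ with $i\notin E$ is centered normal with variance $\zeta'W\zeta/n$. This variance is at most $7\omega^2m/n$ with probability tending to one. Group these indices by the integer part $j$ of $|x_i|$. The probability that $|(W\zeta)_i|>\omega|x_i|$ for some $i\notin E$ is at most

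$$o(1)+\sum_{j\ge1}6m\,e^{2(j+1)}e^{-j^2n/(14m)}=o(1).$$

Outside this event, $h_i+(W\zeta)_i$ is at least $h_-$ for low-beta stocks and at most $h_+$ for high-beta stocks. It also equals $b_i+o_P(1)$ uniformly, because $\omega|x|_\infty=o_P(1)$. Hence $h+W\zeta\in[h_-,h_+]^p$ with probability tending to one.

Set $\eta^\circ=\zeta+\alpha\mathbf 1/p$, with $\alpha$ chosen so that $h'\eta^\circ=1$. Then $|\alpha|=O_P(1)+o_P(\omega m)$. By the Cauchy-Schwarz inequality, $|W\mathbf 1/p|_\infty=O_P(p^{-1/2})=O_P(1/n)$. Therefore $\epsilon:=|\alpha W\mathbf 1/p|_\infty=o_P(\omega)$. The vector $\eta^\circ/(h_--\epsilon)$ is feasible for

$$R=(h_++\epsilon)/(h_--\epsilon)=2+o_P(1),$$

and so

$$A(R)\le(3+o_P(1))\omega m+O_P(1).\tag{B.6}$$

*Step 2: a dual bound.* Let $y=\mathbf 1_{\mathcal I}-\gamma\mathbf 1_{\mathcal J}$, with $\gamma=1+o_P(1)$ chosen so that $h'y=0$. This equation reads

$$|\mathcal I|h_--\gamma|\mathcal J|h_+=\omega\Big(\sum_{\mathcal I}x_i+\gamma\sum_{\mathcal J}x_i\Big).$$

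Every $\eta$ feasible at $R$ therefore satisfies

$$(Wy)'\eta=y'\hat\Sigma\eta\ge|\mathcal I|-\gamma R|\mathcal J|=(3+o_P(1))\omega m.\tag{B.7}$$

The vector $y$ is independent of $G$, and $(Wy)_i=y_i|G_i|^2/n+G_i'\sum_{j\ne i}y_jG_j/n$. Given $y$ and $G_i$, the second term is centered normal with variance at most $|G_i|^2|y|^2/n^2$. Chi-square and normal tail bounds give

$$|Wy-y|_\infty=O_P(\sqrt{m\log p/n}).\tag{B.8}$$

*Step 3: the first assertion.* Take $m=\max\{n^{0.9},\sqrt{n/\log n}\,\log p\}$. Then $m=o(n/\log n)$, and both $m/\sqrt{n\log p}$ and $\sqrt m/\log p$ diverge. By (B.7) and (B.8), $A(R)\to\infty$ in probability. Now (B.2) gives $b'\tilde\eta/|\tilde\eta|_1\xrightarrow{\mathbb P}0$.

*Step 4: the second assertion.* Take instead $m=n^{3/4}(\log p)^{-1/4}$, so that $\sqrt{n\log p}\ll m\ll n/\log p$. Then $\omega m\to\infty$, and the bound (B.8) is $o_P(1)$. By (B.6) and (B.7), $A=A(R)$ diverges in probability and $y'\tilde\eta=(1+o_P(1))A$.

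All but $o_P(A)$ of the gross exposure is thus long in $\mathcal I$ or short in $\mathcal J$. As $b'\tilde\eta=o_P(A)$ by (B.2), these two amounts are $2A/3$ and $A/3$, up to $o_P(A)$. Hence $\mathbf 1'\tilde\eta=(1/3+o_P(1))A$. Finally, $\tilde\eta'\Sigma\tilde\eta\le RA+a_nA^2=o_P(A^2)$. $\square$

*Proof of Theorem 3.5.* The function $V$ is finite and convex on $(\min\rho,\infty)$, hence continuous there. It is positive at $\lambda<\rho(0)$. For $(x,z)\in\mathcal C$ and fixed $\epsilon>0$, let $v_{x,z}$ weight equally the stocks whose pairs are within $\epsilon$ of $(x,z)$. Then

$$|\hat\Sigma v_{x,z}-Bx|_\infty+|\hat\beta'v_{x,z}-z|\le C\epsilon+o_P(1).\tag{B.9}$$

Fix $\lambda'\in(\min\rho,\lambda)$, and let $f$ attain $V(\lambda')$. Write $f=\sum_jt_jx_j$ as a finite sum with $(x_j,z_j)\in\mathcal C$ and $\sum_j|t_j|\le\|f\|$. For small $\epsilon$, (B.9) shows that $\sum_jt_jv_{x_j,z_j}$ is feasible in (1) with probability tending to one. Letting $\lambda'\uparrow\lambda$ gives $|\tilde\eta|_1\le V(\lambda)+o_P(1)$.

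Conversely, $|v_{x,z}'(\hat\Sigma\tilde\eta-\hat\beta)|\le\lambda$. Applying (B.9) on a finite $\epsilon$-net of $\mathcal C$ gives $\rho(B'\tilde\eta)\le\lambda+C\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary,

$$V(\lambda)-o_P(1)\le\|B'\tilde\eta\|\le\sum_i|\tilde\eta_i|\,\|b_i\|\le|\tilde\eta|_1\le V(\lambda)+o_P(1).$$

In particular, $\sum_i|\tilde\eta_i|(1-\|b_i\|)=o_P(1)$, which proves the last claim. $\square$

*Proof of Theorem 4.1.* 1. Let $y^\pm$ be the positive and negative parts of $y$. The objective in (4) equals $(1-\lambda)(\mathbf 1'y^+-R\,\mathbf 1'y^-)$. By strong duality, (B.2) and the proof of Theorem 3.1,

$$\mathbf 1'y^+-R\,\mathbf 1'y^-=A(R)=A_0+o_P(1).$$

The inequality $v_+'\hat\Sigma y\le1$ gives $b'y/b_-\le A_0(1+e_n|y|_1)$. Therefore

$$\sum_iy_i^+\Big(\frac{b_i}{b_-}-1\Big)+\sum_iy_i^-\Big(R-\frac{b_i}{b_-}\Big)=\frac{b'y}{b_-}-A(R)\le o_P(1)(1+|y|_1).$$

Both sums are nonnegative, and the second is at least $(R-R_c)\mathbf 1'y^-$. Since $|y|_1=A(R)+(R+1)\mathbf 1'y^-$, we obtain $\mathbf 1'y^-=o_P(1)$. It follows that $|y|_1$, $\mathbf 1'y$ and $b'y/b_-$ all converge in probability to $A_0$. Finally, $y'\Sigma y\le|y|_1+a_n|y|_1^2$, so $w'\Sigma w\le1/A_0+o_P(1)$.

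2. The portfolio $w^\circ=(b_+v_--b_-v_+)/(b_+-b_-)$ satisfies $\mathbf 1'w^\circ=1$ and $|w^\circ|_1\le1/\lambda_c$. Lemma B.1 gives $|\hat\Sigma w^\circ|_\infty\le e_n/\lambda_c$. Hence

$$\hat w_c'\Sigma\hat w_c\le c\,|\hat\Sigma\hat w_c|_\infty+c^2a_n\le c\,e_n/\lambda_c+c^2a_n=o_P(1).\qquad\square$$
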